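# An entropy formula for the likelihood ratio of partially observed linear SDEs with unbounded hidden dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a hidden Ornstein–Uhlenbeck process of unknown dimension, observed in white noise at discrete times. We determine the maximal log-likelihood ratio to first order, simultaneously for all fitted dimensions. It is the logarithm of the number of ways to place the superfluous eigenvalues of the drift matrix in cells of unit hyperbolic size. We need a lower bound on the observation noise, but no bound on the dimension or the coefficients, and no stability margin. The formula gives the sharp penalty for consistent estimation of the dimension in terms of the region in which the eigenvalues are allowed to lie. In particular, BIC is consistent when it is maximized over all stable systems of all dimensions.

## 1 Introduction

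Let $(X_t,Y_t)$ be a $(k+d)$-dimensional Gaussian process which solves

$$dX_t=-aX_t\,dt+b\,dW^1_t,\tag{1.1}$$

$$dY_t=cX_t\,dt+\sigma\,dW^2_t.\tag{1.2}$$

Here $W^1$ and $W^2$ are independent Wiener processes, the eigenvalues of $a$ have positive real parts, and $X$ is stationary and independent of $W^2$. Only $Y_0,Y_h,\dots,Y_{nh}$ are observed.

Kurisaki (2022) constructed quasi-likelihood estimators for this system from the stationary Kalman–Bucy filter, and proved their asymptotic normality when $nh\to\infty$ and $nh^2\to0$. He assumed a known hidden dimension, a bounded and identifiable parametrization, and eigenvalues bounded away from the imaginary axis. The dimension of an unobserved process is rarely known, however, and identifiability fails as soon as it is chosen too large. We then need to know how much likelihood the superfluous states can gain.

This article answers that question. Let $k^*$ be the true dimension, and let $\Lambda_n(k)$ be the maximal log-likelihood ratio over systems of dimension at most $k$ whose drift eigenvalues lie in a given region. Suppose that, after sampling, the region meets $A_n$ cells of unit hyperbolic size, and that its real points meet $R_n$ of them. We prove that, with $m=k-k^*$,

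$$\Lambda_n(k)\approx\max_{j_1+2j_2\le m}\Big\{j_1\log_+\frac{R_n}{m}+j_2\log_+\frac{A_n}{m}\Big\}\qquad\text{for all }k\ge k^*\text{ at once.}\tag{1.3}$$

The error is an arbitrarily small fraction of the right-hand side plus $O(k+1)$. It follows that the critical penalty per state is $\max\{\log R_n,\frac12\log A_n\}$.

There is a large literature on the order of linear systems. Hannan (1980) and Hannan and Deistler (1988, Chapter 5) proved strong consistency of information criteria for ARMA models, with a bounded or slowly growing maximal order and with zeros kept away from the unit circle. Pötscher (1990) avoided a bound on the order by modifying the selection rule. Fasen and Kimmig (2017) treated sampled continuous-time systems on compact parameter sets. These results allow non-Gaussian noise, which we do not.

For fixed orders, overfitted likelihood ratios were studied by Veres (1987) and Dacunha-Castelle and Gassiat (1999). Hannan (1982) showed that the ratio diverges for ARMA(1,1) when the roots are unrestricted. Penalties of order $\log n$ arise for sinusoidal regression (Quinn, 1989), and terms of the form $m\log(N/m)$ are familiar from variable selection (Birgé and Massart, 2007). Consistency of BIC without any bound on the order is known for Markov chains (Csiszár and Shields, 2000) and for mixtures (Gassiat and van Handel, 2013). Formula (1.3) gives the counterpart of these two theorems for linear state space models, together with the exact constant in the penalty.

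The difficulty is that the usual covering arguments lose a factor of order $n$ or $k$ for each parameter, whereas (1.3) allows essentially only a constant. Like Kurisaki (2022), we use the stationary filter started from an arbitrary value. The main new step is to show that the poles of this filter follow those of the signal closely enough to be counted at almost no extra cost.

Section 2 contains the assumptions and the main results. Sections 3 and 4 prove the upper and the lower bound. In Section 5 we derive the critical penalty and discuss special cases.

## 2 Notations, assumptions and main results

We write $h=h_n$, $t_n=nh$ and

$$Z_i=h^{-1/2}(Y_{ih}-Y_{(i-1)h}),\qquad Z=(Z_1',\dots,Z_n')'.$$

We use the following notations.

- A prime is the transpose. $|M|$ is the Frobenius norm and $\|M\|$ the operator norm.
- For a matrix function $\phi(z)=\sum_j\phi_jz^j$ on the unit circle, $T(\phi)=(\phi_{i-j})_{1\le i,j\le n}$ and $\|\phi\|_2^2=\sum_j|\phi_j|^2$. The mean over the circle is $\int\phi$. We have $\|T(\phi)\|\le\|\phi\|_\infty$. If $\phi$ and $\psi$ are analytic in the disc, then $T(\phi\psi)=T(\phi)T(\psi)$.
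- $\log_+x=\log\max\{x,1\}$.
- $C$ is a generic constant, and $c_0,c_1,c_2$ are small positive constants. They may depend on the true system, on the sequence $(h_n)$ and on the number $\varepsilon$ below. They never depend on $n$, $k$ or the fitted system.

Fix $\varepsilon>0$, and let $D_n$ be a subset of $\{\operatorname{Re}\lambda>0\}$ which is symmetric about the real axis. Let $\Theta_n(k)$ be the set of all $\theta=(a,b,c,\sigma)$ with hidden dimension at most $k$ such that

$$\operatorname{spec}(a)\subset D_n,\qquad\sigma\sigma'\ge\varepsilon I.$$

Under $\theta$, the sequence $(Z_i)$ is stationary with spectral density $f(z)=\sum_jE_\theta[Z_jZ_0']z^j\ge\varepsilon I$, and $Z\sim N(0,T(f))$.

The data are generated by a fixed $\theta^*=(a^*,b^*,c^*,\sigma^*)\in\Theta_n(k^*)$ of dimension $k^*\ge0$. The symbols $P$ and $E$ refer to $\theta^*$, and objects belonging to $\theta^*$ carry a star. We put $\Gamma_*=T(f_*)$ and $\Pi^*=E[X_0X_0']$. Let $\mathbb H_n(\theta)$ be the exact log-likelihood ratio of $\theta$ against $\theta^*$ based on $Z$, and set

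$$\Lambda_n(k)=\sup_{\theta\in\Theta_n(k)}\mathbb H_n(\theta).$$

We need the following assumptions.

**[A1]** $h_n\le1$, $h_n\to h_\infty\ge0$ and $t_n/\log n\to\infty$.

**[A2]** $(a^*,c^*)$ is observable, $(a^*,\Pi^*c^{*\prime})$ is controllable, and $h_\infty|\operatorname{Im}\lambda|<\pi$ for every eigenvalue $\lambda$ of $a^*$.

**[A3]** If $\lambda\in D_n$, then $\lambda+t\in D_n$ whenever $0\le t\le1-\operatorname{Re}\lambda$. Moreover, $D_n$ contains a point $\tilde\lambda$ with $e^{-h\tilde\lambda}=e^{-h\lambda}$ and $h|\operatorname{Im}\tilde\lambda|\le\pi$.

Assumption [A1] covers both a fixed step and high-frequency sampling. Assumption [A2] says that $k^*$ is the minimal dimension and is not reduced by aliasing. Assumption [A3] is used only for the lower bound.

We now define the cells. Let $l_n=\lceil\log_2n\rceil$, and write a point of the open unit disc as $e^{-s+i\omega}$ with $0<s\le\infty$. Its level is

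- $0$ if $s>1/2$;
- $l$ if $2^{-l-1}<s\le2^{-l}$ and $1\le l<l_n$;
- $l_n$ if $s\le2^{-l_n}$.

We cut level $l$ into the $2^l$ sectors $2\pi j2^{-l}\le\omega<2\pi(j+1)2^{-l}$, and call these the *cells*. There are fewer than $4n$ of them.

Let $A_n$ be the number of cells which meet $\{e^{-h\lambda}:\lambda\in D_n\}$. Let $R_n$ be the corresponding number for $D_n\cap\mathbb R$. We set $S_n(0)=0$ and

$$S_n(m)=\max\Big\{j_1\log_+\frac{R_n}m+j_2\log_+\frac{A_n}m:\ j_1,j_2\in\{0,1,\dots\},\ j_1+2j_2\le m\Big\}.$$

**Theorem 2.1.** Assume [A1] and [A2]. For every $\eta>0$ there is $C_\eta$ such that, for all sufficiently large $n$ and all $x\ge0$,

$$P\Big(\Lambda_n(k)\le(1+\eta)\{S_n(k-k^*)+x\}+C_\eta(k+1)\ \text{ for all }k\ge k^*\Big)\ge1-C_\eta e^{-x}.$$

If $k^*\ge1$, then also $P(\Lambda_n(k^*-1)\le-t_n/C)\to1$.

**Theorem 2.2.** Assume [A1]–[A3]. For every $\eta>0$ there is $C_\eta$ such that, for all sufficiently large $n$,

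$$P\Big(\Lambda_n(k)\ge(1-\eta)S_n(k-k^*)-C_\eta(k-k^*)\ \text{ for all }k\ge k^*\Big)\ge1-\eta.$$

Together these two theorems give (1.3).

For a penalty $\varpi_n\ge0$, let $\hat k_n$ be the smallest maximizer of $\Lambda_n(k)-k\varpi_n$ over all $k\ge0$. We put $\hat k_n=\infty$ if there is none. Set

$$\kappa_n=\max\{\log_+R_n,\ \tfrac12\log_+A_n\}.$$

**Theorem 2.3.** Assume [A1]–[A3].

(1) If $\varpi_n\to\infty$, $\varpi_n/t_n\to0$ and $\limsup\kappa_n/\varpi_n<1$, then $P(\hat k_n=k^*)\to1$.

(2) If $\kappa_n\to\infty$ and $\limsup\varpi_n/\kappa_n<1$, then $\hat k_n\to\infty$ in probability.

**Remark 1.** The condition $\sigma\sigma'\ge\varepsilon I$ is also assumed by Kurisaki (2022). When $D_n$ is the whole half-plane, it is our only restriction on the fitted systems besides stability. It keeps the likelihood bounded, which can fail over general Toeplitz covariance matrices (Fuhrmann and Miller, 1988). The fitted spectral densities need not be uniformly bounded above.

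## 3 Proof of Theorem 2.1

In this section $\theta$ has dimension exactly $k$, and $\bar k=k+k^*+1$.

Put $\Phi=e^{-ah}$, $J=\int_0^1e^{-ahu}du$ and $\tilde c=\sqrt h\,cJ$. The sequence $(Z_i)$ follows a discrete-time state space model with transition matrix $\Phi$ and output matrix $\tilde c$. For the true system,

$$E[Z_jZ_0']=h\,c^*J_*\Phi_*^{j-1}J_*\Pi^*c^{*\prime}\quad(j\ge1),\qquad E[Z_0Z_0']=\sigma^*\sigma^{*\prime}+O(h).\tag{3.1}$$

Hence $\varepsilon I\le f_*\le CI$, uniformly in $h$.

We recall the stationary Kalman filter (Kailath, Sayed and Hassibi, 2000, Chapter 8). Since $\Phi$ is stable and $f\ge\varepsilon I$, there are a matrix $K$ and an invertible matrix $G_0$ with the following properties. The eigenvalues of $\Psi=\Phi-K\tilde c$ lie in the open unit disc. Under $\theta$, the recursion

$$\hat X_i=\Psi\hat X_{i-1}+KZ_i,\qquad\overline W_i=G_0^{-1}(Z_i-\tilde c\hat X_{i-1}),\tag{3.2}$$

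run from $-\infty$, gives standard normal vectors $\overline W_i$ independent of $(Z_j)_{j<i}$. Moreover $f(z)=G(z)G(1/z)'$, where

$$G(z)=\{I+z\tilde c(I-z\Phi)^{-1}K\}G_0,\qquad V(z):=G(z)^{-1}=G_0^{-1}\{I-z\tilde c(I-z\Psi)^{-1}K\}.$$

In particular $\|V\|_\infty\le\varepsilon^{-1/2}$ and $\|G_*\|_\infty\le C$.

We call the eigenvalues $p_1,\dots,p_k$ of $\Phi$ the *signal poles*, and the eigenvalues $\beta_1,\dots,\beta_k$ of $\Psi$ the *filter poles*. The *signal pattern* and the *filter pattern* are the multisets of cells which contain them. With $q(z)=\prod_i(1-\beta_iz)$, the function $qV$ is a polynomial of degree at most $k$, and

$$\det V(z)=\det V(0)\prod_i\frac{1-p_iz}{1-\beta_iz}.\tag{3.3}$$

Put $U=VG_*$ and $u=\det U$. Multiplying $G_0$ on the right by an orthogonal matrix, we may assume that $U(0)$ is triangular with positive diagonal. Define

$$\Delta(\theta)=\|U\|_2^2-d-2\log u(0).$$

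If (3.2) is started from $\hat X_0=\xi$, the vector of residuals is $T(V)Z-v$, where $v=(G_0^{-1}\tilde c\Psi^{i-1}\xi)_{1\le i\le n}$. Thus $v$ consists of the first $n$ Taylor coefficients of a polynomial of degree less than $k$ divided by $q$. We set

$$\mathbb H_n(\theta,\xi)=n\log|\det V(0)|-\tfrac12|T(V)Z-v|^2+\tfrac12Z'\Gamma_*^{-1}Z+\tfrac12\log\det\Gamma_*,$$

$$y(\theta,\xi)=n\Delta(\theta)+|v|^2.$$

**Lemma 3.1.**

(1) $\mathbb H_n(\theta)\le\sup_\xi\mathbb H_n(\theta,\xi)$ and $E[\exp\mathbb H_n(\theta,\xi)]=1$.

(2) $\|V-V_*\|_2^2\le C\Delta(\theta)$. With $\phi=\log|u|$, also $\int\min\{\phi^2,|\phi|\}\le C\Delta(\theta)$.

(3) $-2E[\mathbb H_n(\theta,\xi)]\ge y(\theta,\xi)-C\bar k$.

*Proof.* (1) The variable $\exp\mathbb H_n(\theta,\xi)$ is the likelihood ratio of the conditional law of $Z$ under $\theta$ given $\hat X_0=\xi$. The law of $Z$ under $\theta$ is a mixture of these laws.

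(2) Let $u_1,\dots,u_d$ be the diagonal entries of $U(0)$. Then

$$\Delta-\|U-I\|_2^2=2\sum_i(u_i-1-\log u_i)\ge0.$$

Since $V-V_*=(U-I)V_*$, the first bound follows.

The function $u$ has no zero in the closed disc, so $\log u(0)=\int\phi$. The inequality of arithmetic and geometric means gives $|U|^2\ge d\,e^{2\phi/d}$ on the circle. Hence $\Delta\ge d\int(e^{2\phi/d}-1-2\phi/d)$, which gives the second bound.

(3) By (3.2) for the true system,

$$T(V_*)\Gamma_*T(V_*)'=I+R,\qquad R\ge0,\quad\operatorname{rank}R\le k^*,\quad\|R\|\le C.\tag{3.4}$$

Therefore

$$-2E[\mathbb H_n(\theta,\xi)]\ge|T(U)|^2+|v|^2-nd-2n\log u(0)-C.$$

We have $|T(U)|^2\ge n\|U\|_2^2-\sum_jj|U_j|^2$. The last sum is the squared Frobenius norm of the Hankel operator $(U_{i+j-1})_{i,j\ge1}$. This operator has rank at most $k+k^*$ and norm at most $\|U\|_\infty\le C$. ∎

Next we record some geometry of the cells. Put $r=e^{-1/n}$. If $Q$ is a cell of level $l$, then $rQ$ has hyperbolic diameter at most $C$, and $1-|z|\asymp2^{-l}$ on $rQ$. Fix a point $\zeta_Q\in rQ$ for each $Q$, and write $\zeta(z)=\zeta_Q$ for $z\in Q$. A hyperbolic disc of bounded radius contains a bounded number of the points $\zeta_Q$ and meets a bounded number of cells.

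Let $\nu_z$ be the harmonic measure at $z$. For a subset $F$ of the circle, let $|F|$ be its length and $F^+$ its $1/n$-neighbourhood. Then

$$\nu_z(F)\le C\nu_{\zeta(z)}(F^+),\qquad\sum_Q\nu_{\zeta_Q}(F)\le Cn|F|.\tag{3.5}$$

For the first inequality, note that $\nu_{rz}=\nu_z*\nu_r$, and that $\nu_r$ gives mass at least $1/C$ to the arc $|\omega|\le1/n$. Thus $\nu_z(F)\le C\nu_{rz}(F^+)$, and Harnack's inequality applies. The second holds because the Poisson kernels of the points $\zeta_Q$ of level $l$ add up to at most $C2^l$.

The following lemma is the central step of the proof.

**Lemma 3.2.** Fix a signal pattern and $y\ge\bar k$. The systems which have this signal pattern and satisfy $n\Delta(\theta)\le y$ have at most $(2y/\bar k)^{C\bar k}$ different filter patterns.

*Proof.* Let $B=\prod_w(z-w)/(1-\bar wz)$, where $w$ runs through the $p_i$ and the $\beta_i^*$. Let $\tilde B$ be the same product over the $\beta_i$ and the $p_i^*$. Both multisets have $k+k^*$ elements and are closed under conjugation. By (3.3), on the circle,

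$$\tilde B/B=u/\bar u=e^{i\vartheta},$$

where $\vartheta=2\arg u$ is the conjugate function of $2\phi$. The argument of $\tilde B$ increases along the circle. So the decrease of $\vartheta$ over an arc $I$ is at most the increase of $\arg B$, which is $2\pi\sum_w\nu_w(I)$.

*Step 1: the set where $\vartheta$ is large.* Conjugation is a contraction on $L^2$ and has weak type $(1,1)$ (Garnett, 1981, Chapter III). Apply these facts to $\phi1_{\{|\phi|\le1\}}$ and $\phi1_{\{|\phi|>1\}}$ respectively. Lemma 3.1(2) gives

$$|\{|\vartheta|>1/8\}|\le Cy/n.$$

This open set is not the whole circle, because $\vartheta$ is continuous with mean zero. Let $F$ be the union of those of its components on which $|\vartheta|$ exceeds $1/4$ somewhere.

At the two ends of such a component $I$, the function $\vartheta$ has the same value $\pm1/8$. Hence it decreases by at least $1/8$ over some subarc. By (3.5),

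$$\mu(I^+)\ge c_0,\qquad\mu=\sum_w\nu_{\zeta(w)}.$$

The measure $\mu$ has mass at most $\bar k$, and it depends on $\theta$ only through the signal pattern.

Choose $N\asymp\bar k$ points $\omega_1,\dots,\omega_N$ which divide the circle into arcs of $\mu$-mass less than $c_0$. Each $I^+$ contains one of these points, and we assign $I$ to it. It follows that

$$F\subset\tilde F=\bigcup_{i\le N}[\omega_i-\ell_i/n,\ \omega_i+\ell_i/n]$$

for some positive integers $\ell_i$ with $\sum_i\ell_i\le Cy$. There are at most $\binom{\lceil Cy\rceil}{N}\le(2y/\bar k)^{C\bar k}$ such sets $\tilde F$. We fix one of them.

*Step 2: the cells which can contain a filter pole.* A filter pole $\beta$ is a zero of $\tilde B$, so

$$|B(\beta)|\le\int|B-\tilde B|\,d\nu_\beta\le\tfrac14+2\nu_\beta(\tilde F).$$

Thus $\nu_\beta(\tilde F)\ge1/8$ or $|B(\beta)|\le1/2$.

In the first case, the cell $Q$ of $\beta$ satisfies $\nu_{\zeta_Q}(\tilde F^+)\ge1/C$. By (3.5), at most $Cn|\tilde F^+|\le Cy$ cells have this property.

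In the second case, $\sum_w\{1-\varrho(\beta,w)^2\}\ge3/4$, where $\varrho(z,w)=|z-w|/|1-\bar wz|$. By the Schwarz–Pick lemma, the same holds with $r\beta$ and $rw$. The quantity $1-\varrho^2$ changes by a bounded factor when its arguments move a bounded hyperbolic distance. Let $B_0$ be the Blaschke product with zeros $\zeta(w)$. Then $1-|B_0|^2\ge1/C$ on the hyperbolic disc of radius one around $\zeta(\beta)$.

Hardy's inequality on the disc states that $\iint g^2(1-|z|)^{-2}\le4\iint|\nabla g|^2$ for smooth $g$ vanishing on the boundary. It gives

$$\iint\frac{(1-|B_0|^2)^2}{(1-|z|)^2}\le16\iint\Big|\frac{dB_0}{dz}\Big|^2=16\pi(k+k^*).$$

The unit hyperbolic discs around the points $\zeta_Q$ have bounded overlap. Hence at most $C\bar k$ cells can occur in the second case.

All filter poles therefore lie in a set of at most $Cy$ cells, determined by the signal pattern and $\tilde F$. The number of multisets of $k$ such cells is at most $(2y/\bar k)^{C\bar k}$. ∎

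From now on, fix a collection of at most $e^H$ signal patterns, where $H\ge0$. Let $\mathcal F$ be the set of pairs $(\theta,\xi)$ whose signal pattern belongs to it, and let $\mathcal F(y)=\{(\theta,\xi)\in\mathcal F:y(\theta,\xi)\le y\}$. We represent $(\theta,\xi)$ by $(T(V-V_*),v)$ and measure distances with the norm

$$\|(M,v)\|_y=\max\{\|M\|,\ y^{-1/2}|M|,\ y^{-1/2}|v|\}.$$

By Lemma 3.1(2), the elements of $\mathcal F(y)$ have norm at most $C$.

**Lemma 3.3.** For $y\ge\bar k$ and $0<\delta\le1$, the set $\mathcal F(y)$ can be cut into at most $e^H\{2y/(\delta\bar k)\}^{C\bar k}$ pieces of diameter at most $\delta$.

*Proof.* By Lemma 3.2 we may fix the filter pattern. Put $\zeta_i=\zeta(\beta_i)$, and for $z=e^{i\omega}$ put

$$g(\omega)=\sum_i\{\log(1-r\beta_iz)-\log(1-\zeta_iz)\}.$$

This function has mean zero, and

$$\Big|\frac{dg}{d\omega}\Big|\le\sum_i\frac{|r\beta_i-\zeta_i|}{|1-r\beta_iz|\,|1-\zeta_iz|}\le C\sum_i\frac{1-|\zeta_i|^2}{|1-\zeta_iz|^2}.$$

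The right-hand side depends only on the pattern and has integral at most $Ck$. Divide the circle into at most $C\bar k$ arcs on each of which its integral is at most one.

Record the integer parts of $\operatorname{Re}g$ and $\operatorname{Im}g$ at the division points. There are at most $C\bar k^2$ possibilities at the first point and at most nine at each later one. We obtain at most $C^{\bar k}$ classes, and any two polynomials $q,q_1$ in one class satisfy

$$e^{-4}\le|q(rz)/q_1(rz)|\le e^4\qquad(|z|=1).$$

Fix $q_1$ in a class. The class is then a bounded subset of the $(k+1)$-dimensional space of polynomials with norm $\sup_{|z|=1}|q(rz)/q_1(rz)|$. By comparison of volumes, it splits into $(C/\delta)^{k+1}$ subclasses, within which $|q(rz)/\tilde q(rz)-1|\le\delta/e$.

Conjugation by $\operatorname{diag}(r^i)$ shows that $\|T(\psi)\|\le e\sup_{|z|=1}|\psi(rz)|$ for analytic $\psi$. Hence, within a subclass,

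$$\|T(q/\tilde q)-I\|\le\delta.$$

Fix $\tilde q$ in a subclass, and multiply both $T(V-V_*)$ and $v$ by $T(q/\tilde q)$. This moves the pair by at most $C\delta$. The new matrix has a symbol of the form polynomial$/(\tilde qq_*)$, and the new vector consists of Taylor coefficients of polynomial$/\tilde q$. Both polynomials have degree at most $\bar k$.

The new pairs thus lie in a ball of radius $C$ in a fixed space of dimension at most $C\bar k$. This ball splits into $(C/\delta)^{C\bar k}$ pieces of diameter $\delta$. Replacing $\delta$ by $\delta/C$ completes the proof. ∎

We shall use the Gaussian Hanson–Wright inequality (Rudelson and Vershynin, 2013), combined with the normal tail bound. Since $\|\Gamma_*\|\le C$, for every matrix $M$, vector $g$ and $t>0$,

$$P\Big(|Z'MZ-E[Z'MZ]+g'Z|>C\{(|M|+|g|)\sqrt t+\|M\|t\}\Big)\le4e^{-t}.\tag{3.6}$$

The centred variable $\bar{\mathbb H}=\mathbb H_n(\theta,\xi)-E[\mathbb H_n(\theta,\xi)]$ has this form, with

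$$M=\tfrac12\{\Gamma_*^{-1}-T(V)'T(V)\},\qquad g=T(V)'v.$$

Let $y\ge1$. On $\mathcal F(y)$, (3.4) gives $\|M\|\le C$ and $|M|+|g|\le C\sqrt y$. Hence

$$P(\bar{\mathbb H}>y/10)\le4e^{-c_1y}.\tag{3.7}$$

For two elements of $\mathcal F(y)$ at distance at most $\delta$, the differences of $M$ and $g$ obey the same bounds multiplied by $\delta$. Hence

$$P(|\bar{\mathbb H}_1-\bar{\mathbb H}_2|>C\delta t)\le4e^{-t}\qquad(t\ge y).\tag{3.8}$$

The next two proofs use the standard devices of chaining and peeling (van de Geer, 2000).

**Lemma 3.4.** Let $y\ge H+\bar k$, $0<\delta\le1$ and $\mathcal G\subset\mathcal F(y)$. There is a nonrandom set $\mathcal N\subset\mathcal G$ with

$$\log\#\mathcal N\le H+C\bar k\log\{2y/(\delta\bar k)\}$$

such that, with probability at least $1-Ce^{-y}$,

$$\sup_{\mathcal G}\mathbb H_n\le\max_{\mathcal N}\mathbb H_n+Cy\delta\log(2/\delta).$$

*Proof.* Cut $\mathcal G$ by Lemma 3.3. In each piece choose a point at which $E[\mathbb H_n]$ is within $\delta y$ of its supremum over the piece. These points form $\mathcal N$. It remains to bound the oscillation of $\bar{\mathbb H}$ on the pieces.

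Take nets of $\mathcal G$ of mesh $\delta2^{-i}$, $i\ge0$. The logarithm of the size of the $i$-th net is at most $Cy\log(2^{i+1}/\delta)$. Apply (3.8) to all links between consecutive nets, with $t=C'y\log(2^{i+1}/\delta)$ and $C'$ large.

The total exceptional probability is at most $Ce^{-y}$. The increments along any chain add up to at most

$$Cy\sum_i\delta2^{-i}\log(2^{i+1}/\delta)\le Cy\delta\log(2/\delta).$$

Since $\bar{\mathbb H}$ is continuous in $(T(V),v)$, the claim follows. ∎

**Proposition 3.5.** There is a constant $C_0$ with the following property. For $\eta>0$ and $x\ge0$, with probability at least $1-Ce^{-x}$, every $(\theta,\xi)\in\mathcal F$ satisfies

$$\mathbb H_n(\theta,\xi)\le(1+\eta)(H+x)+C_\eta\bar k,\tag{3.9}$$

$$\mathbb H_n(\theta,\xi)\le-y(\theta,\xi)/20\quad\text{if }y(\theta,\xi)>C_0(H+x+\bar k).\tag{3.10}$$

*Proof.* Put $y_0=H+x+\bar k$. Apply Lemma 3.4 to $\mathcal G=\mathcal F(y)\setminus\mathcal F(y/2)$ with $y=2^iy_0$. Choose a constant $\delta$ for which the error term is at most $y/20$.

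There is a constant $i_0$ such that for $i>i_0$ we have $\log\#\mathcal N\le c_1y/2$ and $c_1y/2\ge y_0$. By Lemma 3.1(3), we can also require $E[\mathbb H_n]\le-y/5$ on $\mathcal G$. Then (3.7) gives $\sup_{\mathcal G}\mathbb H_n\le-y/20$, except with probability $4e^{-c_1y/2}+Ce^{-y}$. Summing over $i>i_0$ proves (3.10) with $C_0=2^{i_0}$.

Now apply Lemma 3.4 to $\mathcal F(C_0y_0)$, with $\delta=\delta(\eta)$ so small that the error term is at most $\eta y_0/2$. We have

$$\log\#\mathcal N\le H+\eta y_0/2+C_\eta\bar k.$$

By Lemma 3.1(1) and Markov's inequality, $\max_{\mathcal N}\mathbb H_n\le\log\#\mathcal N+x$ except with probability $e^{-x}$. This proves (3.9). ∎

It remains to show that $k^*$ of the poles are needed to fit the true signal. Let

$$\chi(z)=\frac{z+e^{-h}}{1+e^{-h}z}.$$

We use three facts about the McMillan degree of a rational matrix (Kailath, 1980, Section 6.5):

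- it is invariant under Möbius changes of variable;
- it is subadditive under products, and additive for sums with disjoint poles;
- for a proper matrix, it is the degree of the least common denominator of all minors.

**Lemma 3.6.** For every $k_0$ there is $\rho>0$ with the following property for all large $n$. If $k\le k_0$ and $n\Delta(\theta)\le\rho t_n$, then at least $k^*$ signal poles satisfy $|\chi^{-1}(p_i)|\le1-\rho$. In particular $k\ge k^*$.

*Proof.* Suppose not. Then there is a sequence of systems of a fixed dimension $k$, along which $n\to\infty$ and $\Delta/h\to0$. We may assume that each $\chi^{-1}(p_i)$ converges, and that only $k_1<k^*$ of the limits lie in the open disc.

The functions $G_*\circ\chi$ and $V_*\circ\chi$ are uniformly bounded. Along a subsequence they converge locally uniformly to bounded functions $G_\infty$ and $G_\infty^{-1}$. Since $1-|\chi(z)|^2\ge h(1-|z|^2)/C$, Lemma 3.1(2) gives

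$$|(V-V_*)(\chi(z))|^2\le\frac{C\Delta}{h(1-|z|^2)}\to0.$$

Hence $G\circ\chi\to G_\infty$ as well.

By Schur's determinant formula, every minor of $G$ is a polynomial of degree at most $k$ divided by $\prod_i(1-p_iz)$. So every minor of $G\circ\chi$ is a polynomial of degree at most $k$ divided by $\prod_i(1-\chi^{-1}(p_i)z)$. This form passes to the limit. As $G_\infty$ is bounded, the limiting factors which vanish on the circle cancel against the numerator. Therefore $G_\infty(1/z)$ is proper of degree at most $k_1$.

The same reasoning shows that, along a subsequence, the numerators and denominators of $G_*\circ\chi$ converge. Thus $f_*\circ\chi$ converges to $G_\infty(z)G_\infty(1/z)'$ at all but finitely many points of the circle. This limit has degree at most $2k_1$.

On the other hand, (3.1) shows that the limit is a constant plus $\psi(z)+\psi(1/z)'$, where

$$\psi(z)=\lim h\,\chi(z)\,c^*J_*\{I-\chi(z)\Phi_*\}^{-1}J_*\Pi^*c^{*\prime}.$$

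If $h_\infty=0$, then $\psi(z)=c^*\big(\frac{1-z}{1+z}+a^*\big)^{-1}\Pi^*c^{*\prime}$. If $h_\infty>0$, then by [A2] the matrix $a^*$ is a polynomial in the limit of $\Phi_*$, and the limit of $J_*$ is invertible and commutes with $a^*$.

In both cases [A2] implies that $\psi$ has degree $k^*$, and $\psi$ has no pole in the closed disc. The limit of $f_*\circ\chi$ therefore has degree $2k^*>2k_1$, a contradiction. ∎

**Proof of Theorem 2.1.** Suppose that $a$ has $j_1$ real eigenvalues and $j_2$ conjugate pairs. The cell of a point leaves at most two choices for the cell of its conjugate. Hence the number of signal patterns in dimension $k$ is at most

$$\sum_{j_1+2j_2=k}2^{j_2}\binom{R_n+j_1}{j_1}\binom{A_n+j_2}{j_2}\le e^{S_n(k)+Ck}.\tag{3.11}$$

Here we used $\binom{N+j}{j}\le\{e(1+N/j)\}^j$ and $j\log(k/j)\le k$. The last inequality also gives

$$S_n(m')\le S_n(m)+m\qquad(m'\le m).\tag{3.12}$$

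Apply Proposition 3.5 in every dimension $k$, with $H=S_n(k)+Ck$ and with $x+k$ in place of $x$. The exceptional probabilities add up to at most $Ce^{-x}$. We must replace $S_n(k)$ by $S_n(k-k^*)$ in the resulting bound.

*Large $k$.* The function $L(m)=\max\{2\log_+(R_n/m),\log_+(A_n/m)\}$ is nonincreasing, and

$$\lfloor m/2\rfloor L(m)\le S_n(m)\le mL(m)/2.$$

Hence there is $k_0=k_0(\eta)\ge k^*$ such that $S_n(k)\le(1+\eta)S_n(k-k^*)$ for $k>k_0$.

*Small $k$.* Let $k\le k_0$, take $\rho$ from Lemma 3.6, and put $c_2=\rho/(2C_0)$. If $x>c_2t_n$, then $S_n(k)\le k_0\log(4n)\le\eta x$ for large $n$ by [A1], and nothing more is needed.

If $x\le c_2t_n$, then (3.10) and [A1] give

$$\mathbb H_n(\theta,\xi)\le-\rho t_n/20\quad\text{whenever }y(\theta,\xi)>\rho t_n.\tag{3.13}$$

For the remaining pairs, at least $k^*$ signal poles lie in the disc of Lemma 3.6. This disc is symmetric about the real axis and meets at most $C_\eta$ cells. By (3.11) and (3.12), these pairs have at most $\exp\{S_n(k-k^*)+C_\eta\}$ signal patterns. We apply (3.9) once more to this smaller collection.

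By Lemma 3.1(1), these bounds hold for $\mathbb H_n(\theta)$. By (3.12), they extend to the supremum over dimensions at most $k$. Renaming $\eta$ gives the first assertion.

Finally, if $k<k^*$, every pair has $y(\theta,\xi)>\rho t_n$ by Lemma 3.6. So (3.13) with $x=c_2t_n$ gives the second assertion. ∎

## 4 Proof of Theorem 2.2

We add weak independent components to the true system and choose their eigenvalues to fit the noise.

Let $m=k-k^*\ge1$ and $S=S_n(m)$. Fix a small $\delta>0$. In this section, constants without a subscript do not depend on $\delta$. Since $\Lambda_n(k)\ge0$, it suffices to treat those $m$ for which

$$S\ge C_\eta m,\tag{4.1}$$

where $C_\eta$ is chosen large after $\delta$ has been fixed.

Put $x_1=\log_+(R_n/m)$ and $x_2=\log_+(A_n/m)$, so that $x_1\le x_2$. We have $S=j_1x_1+j_2x_2$, where $j_1+2j_2=m$ and $j_2$ is either $0$ or $\lfloor m/2\rfloor$. Let $\bar x=x_1$ if $j_2=0$, and $\bar x=x_2$ otherwise. Then

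$$S\le m\bar x\le3S,\qquad C_\eta\le\bar x\le\log(4n).\tag{4.2}$$

Let $h\lambda=s_\lambda+i\omega_\lambda$ with $0<s_\lambda\le1/2$ and $0\le\omega_\lambda\le\pi$. Consider a scalar signal with covariance proportional to $e^{-|t|\operatorname{Re}\lambda}\cos(t\operatorname{Im}\lambda)$. It is generated by (1.1) with drift spectrum $\{\lambda,\bar\lambda\}$, in dimension one if $\lambda$ is real and two otherwise. Its contribution $L_\lambda$ to the spectral density of $(Z_i)$ is proportional to

$$\sum_{j\in\mathbb Z}\ \sum_\pm\frac{s_\lambda^2}{s_\lambda^2+(\omega+2\pi j\pm\omega_\lambda)^2}\cdot\frac{\sin^2(\omega/2)}{(\omega/2+\pi j)^2}.$$

For $|\omega|\le\pi$, the last factors add up to one over $j$, and the factor with $j=0$ is at least $4/\pi^2$. Also $|\omega+2\pi j\pm\omega_\lambda|\ge\big||\omega|-\omega_\lambda\big|$.

Let $e_1$ be the first unit vector of $\mathbb R^d$, and define

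$$\langle\phi,\psi\rangle=n\int\phi\,\psi\,(e_1'f_*^{-1}e_1)^2.$$

We normalize $L_\lambda$ by $\langle L_\lambda,L_\lambda\rangle=1$. The weight is bounded above and below, so

$$L_\lambda(e^{i\omega})\asymp(ns_\lambda)^{-1/2}\frac{s_\lambda^2}{s_\lambda^2+(|\omega|-\omega_\lambda)^2}\qquad(|\omega|\le\pi).\tag{4.3}$$

**Lemma 4.1.** For large $n$ there are disjoint sets $\mathcal B_1\subset D_n\cap\mathbb R$ and $\mathcal B_2\subset D_n$ of such points $\lambda$, with

$$\#\mathcal B_1=\lfloor R_n/(C_\delta\bar x)\rfloor,\qquad\#\mathcal B_2=\lfloor A_n/(C_\delta\bar x)\rfloor.$$

They can be chosen so that every $\tau\subset\mathcal B_1\cup\mathcal B_2$ satisfies

$$\Big\|\sum_{\lambda\in\tau}L_\lambda\Big\|_\infty\le C\delta\bar x^{-1/2},\qquad\sum_{\lambda,\tilde\lambda\in\tau,\ \lambda\ne\tilde\lambda}\langle L_\lambda,L_{\tilde\lambda}\rangle\le\delta\,\#\tau.\tag{4.4}$$

*Proof.* Put $s_0=\bar x/(\delta^2n)$. By [A1] and (4.2), $s_0/h\to0$ uniformly in $m$.

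For each of the $A_n$ cells choose $\lambda\in D_n$ with $e^{-h\lambda}$ in that cell. By [A3] and symmetry, we can replace it by a point with $0\le\omega_\lambda\le\pi$, and then raise $s_\lambda$ to $\max\{s_\lambda,s_0\}$. At most $Cns_0=C\bar x/\delta^2$ points arrive in any one cell.

Keep one point in each occupied cell, and discard the cell of level $0$. At least $\delta^2A_n/(C\bar x)-1$ points remain. The same procedure gives at least $\delta^2R_n/(C\bar x)-1$ real points.

Every cell contains at most two of these points, and $s_\lambda\asymp2^{-l}$ at level $l$. By (4.3), the functions $L_\lambda$ of level $l$ add up to at most $C(n2^{-l})^{-1/2}$. The sum over the levels with $2^{-l}\ge s_0$ is at most $C(ns_0)^{-1/2}$. This is the first bound in (4.4).

If the level of $\lambda$ is at most that of $\tilde\lambda$, then (4.3) and the convolution formula for Cauchy densities give

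$$\langle L_\lambda,L_{\tilde\lambda}\rangle\le C\Big(\frac{s_{\tilde\lambda}}{s_\lambda}\Big)^{1/2}\frac{s_\lambda^2}{s_\lambda^2+(\omega_\lambda-\omega_{\tilde\lambda})^2}.\tag{4.5}$$

Call two points neighbours if their levels differ by at most $\ell$ and $|\omega_\lambda-\omega_{\tilde\lambda}|\le\ell\max\{s_\lambda,s_{\tilde\lambda}\}$. For fixed $\tilde\lambda$, sum (4.5) over the non-neighbours whose level is at most that of $\tilde\lambda$. The result is at most $C(2^{-\ell/2}+1/\ell)$. We choose $\ell=\ell(\delta)$ so that this is at most $\delta/2$.

The number of neighbours of a point is bounded in terms of $\delta$. Since $R_n\le A_n$, for $C_\delta$ large we can select first $\mathcal B_1$ and then $\mathcal B_2$ greedily, so that no two selected points are neighbours. The second bound in (4.4) follows. ∎

For $i=1,2$, form $j_i$ disjoint groups in $\mathcal B_i$, each of size $g_i=\lfloor\#\mathcal B_i/m\rfloor$. These groups are omitted if $g_i=0$. Put $w_\lambda=\log g_i$ for the points in them. We have

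$$x_i-\log(2C_\delta\bar x)\le\log_+g_i\le x_i.$$

A *selection* $\tau$ consists of one point from each group. The number of selections is $e^{S_0}$, where $S_0=\sum_{\lambda\in\tau}w_\lambda$ does not depend on $\tau$. By (4.2), if $C_\eta$ is large,

$$(1-\delta)S\le S_0\le S.\tag{4.6}$$

Put $\phi_\tau=2\sum_{\lambda\in\tau}\sqrt{w_\lambda}\,L_\lambda$. Adding the corresponding independent signals to the first coordinate of the true drift $c^*X$ gives a system $\theta_\tau\in\Theta_n(k)$ with spectral density $f_*+\phi_\tau e_1e_1'$. Define

$$N_\tau=\Gamma_*^{-1/2}T(\phi_\tau e_1e_1')\Gamma_*^{-1/2},\qquad M_\tau=N_\tau(I+N_\tau)^{-1},$$

$$\tilde Z=\Gamma_*^{-1/2}Z,\qquad\Xi_\tau=\tfrac12(\tilde Z'M_\tau\tilde Z-\operatorname{Tr}M_\tau).$$

**Lemma 4.2.** For all selections $\tau$ and $\tilde\tau$, we have $\|M_\tau\|\le C\delta$ and

$$\Big|\operatorname{Tr}(M_\tau M_{\tilde\tau})-4\sum_{\lambda\in\tau\cap\tilde\tau}w_\lambda\Big|\le C\delta S,\tag{4.7}$$

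$$\mathbb H_n(\theta_\tau)\ge\Xi_\tau-S_0-C\delta S.\tag{4.8}$$

*Proof.* By (4.4), $0\le N_\tau\le C\delta I$.

If $\phi$ is rational and $\phi,\psi$ are bounded, the rank of $T(\phi)T(\psi)-T(\phi\psi)$ is at most the McMillan degree of $\phi$. This follows from Widom's identity, which writes the difference as a sum of two products of Hankel operators (Böttcher and Silbermann, 1999). In particular $\Gamma_*^{-1}-T(f_*^{-1})$ has bounded rank.

It follows that $\Gamma_*^{-1}T(\phi_\tau e_1e_1')\Gamma_*^{-1}T(\phi_{\tilde\tau}e_1e_1')$ differs from the Toeplitz matrix of the product of the symbols by a matrix of rank at most $Cm$ and norm at most $C$. Taking traces gives

$$|\operatorname{Tr}(N_\tau N_{\tilde\tau})-\langle\phi_\tau,\phi_{\tilde\tau}\rangle|\le Cm\le\delta S.$$

By (4.4) for $\tau\cup\tilde\tau$, the inner product differs from $4\sum_{\tau\cap\tilde\tau}w_\lambda$ by at most $C\delta m\bar x\le C\delta S$. So (4.7) holds with $N$ in place of $M$. It then holds as stated, because $|M_\tau-N_\tau|\le C\delta|N_\tau|$.

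Finally, $\log(1+t)-t/(1+t)\le t^2/2$ for $t\ge0$, and therefore

$$\mathbb H_n(\theta_\tau)=\Xi_\tau+\tfrac12\operatorname{Tr}M_\tau-\tfrac12\log\det(I+N_\tau)\ge\Xi_\tau-\tfrac14|N_\tau|^2.$$

Since $|N_\tau|^2\le4S_0+C\delta S$, this gives (4.8). ∎

The next proof uses Gaussian interpolation of a smoothed maximum, as in Chatterjee (2005), Nourdin, Peccati and Viens (2014) and Koike (2019).

**Lemma 4.3.** The variable $\Xi=\max_\tau\Xi_\tau$ satisfies

$$E[\Xi]\ge2S_0-C\sqrt\delta\,S,\qquad E\big[|\Xi-E[\Xi]|^4\big]\le CS^2.$$

*Proof.* Let $\gamma_\lambda$ be independent standard normal variables, independent of $Z$. Put $\Xi^\circ_\tau=\sum_{\lambda\in\tau}\sqrt{2w_\lambda}\,\gamma_\lambda$. Its maximum over $\tau$ is the sum of the maxima over the groups.

The expected maximum of $g$ independent standard normal variables is nonnegative and asymptotic to $\sqrt{2\log g}$. Using (4.1), we obtain

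$$E\big[\max_\tau\Xi_\tau^\circ\big]\ge(2-\delta)S_0-C_\delta m\ge2S_0-2\delta S.\tag{4.9}$$

Put $Q_{\tau\tilde\tau}=\frac12\tilde Z'M_\tau M_{\tilde\tau}\tilde Z$ and

$$D=\max_{\tau,\tilde\tau}\big|Q_{\tau\tilde\tau}-E[\Xi^\circ_\tau\Xi^\circ_{\tilde\tau}]\big|.$$

There are at most $e^{2S}$ pairs. Moreover $|M_\tau M_{\tilde\tau}|\le C\delta\sqrt S$ and $\|M_\tau M_{\tilde\tau}\|\le C\delta^2$. Thus (3.6) and (4.7) give

$$E[D^2]\le C\delta^2S^2.\tag{4.10}$$

For a smooth function $F$ of $(\Xi_\tau)_\tau$ with bounded derivatives, Gaussian integration by parts gives

$$E[\Xi_\tau F]=\sum_{\tilde\tau}E[Q_{\tau\tilde\tau}\,\partial_{\tilde\tau}F].$$

Let $\varphi(x)=\sqrt\delta\log\sum_\tau e^{x_\tau/\sqrt\delta}$. Then

$$0\le\varphi(x)-\max_\tau x_\tau\le\sqrt\delta\,S,\qquad\sum_{\tau,\tilde\tau}|\partial_\tau\partial_{\tilde\tau}\varphi|\le2/\sqrt\delta.$$

Evaluate $\varphi$ at $(\sqrt t\,\Xi_\tau+\sqrt{1-t}\,\Xi^\circ_\tau)_\tau$ for $0<t<1$. Integration by parts in $\tilde Z$ and in $\gamma$ yields

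$$\Big|\frac d{dt}E[\varphi]\Big|=\frac12\Big|\sum_{\tau,\tilde\tau}E\big[(Q_{\tau\tilde\tau}-E[\Xi^\circ_\tau\Xi^\circ_{\tilde\tau}])\,\partial_\tau\partial_{\tilde\tau}\varphi\big]\Big|\le\frac{E[D]}{\sqrt\delta}\le C\sqrt\delta\,S.$$

Together with (4.9), this proves the first bound.

For a locally Lipschitz function $F$ of a standard normal vector, $E[|F-E[F]|^4]\le CE[|\nabla F|^4]$ with a universal constant (Pisier, 1986). Here

$$|\nabla\Xi|^2\le2\max_\tau Q_{\tau\tau}\le4S_0+2D,$$

so the second bound follows from (4.10). ∎

**Proof of Theorem 2.2.** By (4.6), (4.8) and Lemma 4.3,

$$\Lambda_n(k)\ge(1-C\sqrt\delta)S+\Xi-E[\Xi].$$

Choose $\delta$ so that $C\sqrt\delta\le\eta/2$. Under (4.1), Markov's inequality gives

$$P(\Lambda_n(k)<(1-\eta)S)\le C\eta^{-4}S^{-2}\le C\eta^{-4}C_\eta^{-2}m^{-2}.$$

The sum over $m$ is at most $\eta$ when $C_\eta$ is large. ∎

## 5 The critical penalty and special cases

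**Proof of Theorem 2.3.** (1) We have $S_n(m)\le m\kappa_n$ and $\Lambda_n(k^*)\ge0$. Choose $\eta$ with $(1+\eta)\limsup\kappa_n/\varpi_n<1$, and apply Theorem 2.1 with $x=\sqrt{\varpi_n}$. With probability tending to one, for all $m\ge1$,

$$\Lambda_n(k^*+m)-\Lambda_n(k^*)\le(1+\eta)(m\kappa_n+\sqrt{\varpi_n})+C_\eta(k^*+m+1)<m\varpi_n.$$

Dimensions below $k^*$ are excluded by the second part of Theorem 2.1, because $\varpi_n=o(t_n)$.

(2) Choose $\eta$ so that $\varpi_n\le(1-2\eta)\kappa_n$ for large $n$, and fix $k_0\ge k^*$. By Theorem 2.1, with probability tending to one, the criterion is at most $(2k_0+1)\kappa_n$ for all $k\le k_0$.

For even $m$ we have $S_n(m)\ge m\kappa_n-m\log m$. By Theorem 2.2, with probability at least $1-\eta$, the criterion at $k^*+m$ is at least $(\eta m-k^*)\kappa_n-C_{\eta,m}$. For $m$ fixed and large, this eventually exceeds $(2k_0+1)\kappa_n$. Since $\eta$ can be taken arbitrarily small, $P(\hat k_n\le k_0)\to0$. ∎

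The table lists five regions in the half-plane $\operatorname{Re}\lambda>0$. They all satisfy [A3]. The constants $\rho\ge1$ and $\rho_0\ge0$ are fixed, and the regions are assumed to contain the spectrum of $a^*$. The orders of $A_n$ and $R_n$ are obtained by counting cells level by level.

| Region $D_n$ | Order of $A_n$ | Order of $R_n$ | $\kappa_n$, up to $O(1)$ |
|---|---|---|---|
| $1/\rho\le\operatorname{Re}\lambda\le\rho$, $\lvert\operatorname{Im}\lambda\rvert\le\rho$ | $1$ | $1$ | $0$ |
| $\lvert\operatorname{Im}\lambda\rvert\le\rho_0\operatorname{Re}\lambda$ | $\log n$ | $\log n$ | $\log\log n$ |
| $\operatorname{Re}\lambda\le\rho$, $\lvert\operatorname{Im}\lambda\rvert\le\rho$ | $t_n$ | $\log t_n$ | $\frac12\log t_n$ |
| $\operatorname{Re}\lambda\ge1/\rho$ | $1/h$ | $\log(2/h)$ | $\frac12\log(1/h)$ |
| the whole half-plane | $n$ | $\log n$ | $\frac12\log n$ |

The first row imposes the restrictions on the spectrum of $a$ that follow from the assumptions of Kurisaki (2022). There every penalty with $\varpi_n\to\infty$ and $\varpi_n=o(t_n)$ is consistent, although the dimension and the coefficients are unbounded. The third row shows the cost of dropping the stability margin, and the fourth the cost of dropping boundedness.

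The second row includes systems with real spectrum, for which $\rho_0=0$. There (1.3) reads

$$\Lambda_n(k^*+m)\approx m\log_+\frac{\log n}{m}.$$

Each state adds $2d$ parameters to the innovation form. So the criterion of Hannan and Quinn (1979) has $\varpi_n\ge2d\log\log n$, and it is consistent in this region with no bound on the dimension.

In the last row, Theorems 2.1 and 2.2 give, for every sequence $m_n=o(n)$ with $m_n\ge2$,

$$\max_{2\le m\le m_n}\left|\frac{\Lambda_n(k^*+m)}{\lfloor m/2\rfloor\log(n/m)}-1\right|\to0\quad\text{in probability.}$$

BIC has $\varpi_n=d\log n$, while $\kappa_n\le\frac12\log n+C$ for every region. Hence BIC is consistent under [A1] and [A2] whatever the region is, with no bound on the dimension.

We close with the case of one-dimensional observations, $d=1$, with $h=n^{-\alpha}$ and $0<\alpha<1$. The drift parameters are estimated at rate $\sqrt{t_n}$. A criterion built on this rate, in the manner of Eguchi and Masuda (2018), takes $\varpi_n=\log t_n=(1-\alpha)\log n$.

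By Theorem 2.3, this criterion is consistent for every $\alpha$ in the first three regions. Over the whole half-plane it is consistent if $\alpha<1/2$, and it selects a diverging dimension if $\alpha>1/2$. The latter range is exactly the usual high-frequency condition $nh^2\to0$.
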